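# k-Submodular Maximization Under Individual Knapsack Constraints: The Optimal One-Pass Ratio for Fixed k and Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study streaming $k$-submodular maximization under individual knapsack constraints (kSMIK). Tran, Pham and Ha (2025) state ratios $\frac{1-\epsilon}{2(k+1)}$ (monotone) and $\frac{1-\epsilon}{2k+3}$ (non-monotone) with two passes. The best one-pass ratios approach $0.3178$ and $0.1589$, and need unit or very small costs.

For fixed $k$ and $\epsilon$, and integer costs and budgets, we give a deterministic one-pass algorithm with ratio $\frac{1-\epsilon}{2}$ for monotone objectives and $\frac{1-\epsilon}{6}$ for non-monotone ones. The constant $1/2$ is optimal. The space is polynomial in the total budget $B$ and independent of the stream length $n$. For monotone objectives, $O(B\log B)$ space and $O(n\log B)$ queries suffice if costs are unit or small, or if budgets may be exceeded by a factor $1+\epsilon$. The hidden constants are exponential in $\mathrm{poly}(k/\epsilon)$.

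Some restriction of this kind is necessary. For $k\ge16000$, real costs in $[1,2]$, and strict budgets of at most $3$, a one-pass algorithm that queries only the elements it holds must store $\Omega(\sqrt n)$ elements to reach ratio $1/2-10^{-5}$.

**Keywords:** approximation algorithms; streaming algorithms; $k$-submodular maximization; individual knapsack constraints; space lower bounds.

## 1. Introduction

A $k$-submodular function measures the value of selecting elements and giving each one of $k$ types. Standard examples are seeding a network with $k$ topics and placing $k$ kinds of sensors (Ohsaka and Yoshida, 2015). Each type often has its own budget.

Let $V$ be a set of $n$ elements, and let $(k+1)^V$ be the family of *$k$-sets*, that is, tuples $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $V$. A function $f:(k+1)^V\to\mathbb R_+$ is *$k$-submodular* if, for all $\mathbf x,\mathbf y$,
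$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y).\tag{1}$$
Here the $i$th set of $\mathbf x\sqcap\mathbf y$ is $X_i\cap Y_i$, and that of $\mathbf x\sqcup\mathbf y$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$.

In kSMIK, placing $e$ at position $i$ costs $c_i(e)$. We maximize $f(\mathbf s)$ subject to $c_i(\mathbf s):=\sum_{e\in S_i}c_i(e)\le B_i$ for all $i\in[k]$, and we write $B=\sum_iB_i$. Tran et al. (2025) consider costs that do not depend on $i$. Our algorithms do not need this assumption, and our lower bounds hold under it.

Since $k$ is small in typical applications, we ask for the best one-pass ratio when $k$ is fixed.

### 1.1. Our contribution

- **Algorithm.** For fixed $k$, $\epsilon$ and integer data, one pass and space polynomial in $B$ give ratio $\frac{1-\epsilon}2$ for monotone objectives and $\frac{1-\epsilon}6$ for non-monotone ones (Theorem 2). For every $k\ge2$ and small $\epsilon$, both exceed all earlier streaming ratios known to us, even for unit costs.
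- **Lower bounds.** The constant $1/2$ is optimal by a known bound for cardinality constraints (Proposition 1). We also prove that, for large constant $k$, it is unattainable with real costs, strict budgets and $o(\sqrt n)$ stored elements (Theorem 3). With integer costs, the same instances force $\Omega(\max_iB_i)$ stored elements, although feasible solutions have at most $2k$.

| Result | Costs | Passes | Monotone | Non-monotone | Space |
|---|---|---|---|---|---|
| Tran et al. (2025) | real | 2 | $\frac{1-\epsilon}{2(k+1)}$ | $\frac{1-\epsilon}{2k+3}$ | $O(B\log B/\epsilon)$ |
| Spaeh et al. (2025) | unit | 1 | $1/4$ to $0.3178$ | $1/8$ to $0.1589$ | $O(B)$ |
| Theorem 2, exact mode | integer | 1 | $\frac{1-\epsilon}2$ | $\frac{1-\epsilon}6$ | $B^{O(1)}$ |
| Theorem 2, relaxed mode | real, with budgets $(1+\epsilon)B_i$ | 1 | $\frac{1-\epsilon}2$ | $\frac{1-\epsilon}6$ | $O(B\log B)$ if monotone, else $B^{O(1)}$ |
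| Corollary 1(a) | unit, or at most $\epsilon B_i/3$ | 1 | $\frac{1-\epsilon}2$ | – | $O(B\log B)$ |
| Corollary 1(b) | real | 1 | $\frac{1-\epsilon}4$ | $\frac{1-\epsilon}{12}$ | as in relaxed mode |

In the last four rows, $k$ and $\epsilon$ are constants. The dependence on them is much worse than in the first two rows, so our contribution is theoretical.

### 1.2. Organization

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithms and their analysis. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Work

**$k$-submodular maximization.** Ward and Živný (2016) and Iwata et al. (2016) studied the unconstrained problem. They compare the algorithm with a hybrid of its own solution and an optimum, as we do. Ohsaka and Yoshida (2015) obtained ratio $1/3$ offline for monotone objectives under individual size constraints. For a constant number of knapsacks on the set of selected elements, ratio $1/2-\epsilon$ is known offline, in both the monotone case (Zhou et al., 2025) and the non-monotone case (Chen et al., 2026).

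**Streaming algorithms.** For monotone submodular functions under a cardinality constraint, the one-pass threshold is $1/2$ (Badanidiyuru et al., 2014; Feldman et al., 2023). Hajiaghayi et al. (2026) reached $1/2-\epsilon$ for one knapsack with real weights, which settles monotone kSMIK for $k=1$. Theorem 3 shows that their result does not extend to all fixed $k$.

The closest work for $k\ge2$ is that of Ene and Nguyen (2022) and Spaeh et al. (2025). They treat individual size constraints, and the latter also treat knapsacks with very small costs. Hajiaghayi et al. (2026) show that $0.3178\ldots$ is optimal for capacity-one partition matroids with space near-linear in the rank. This is a special case of kSMIK with unbounded $k$, so ratio $1/2$ is not available with $B\,\mathrm{polylog}(n)$ bits uniformly in $k$.

**Techniques used here.** Our algorithm borrows the following ideas:

- choosing a position by marginal gain minus price (Ene and Nguyen, 2022; Spaeh et al., 2025);
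- the quadratic penalty of the drift-plus-penalty method (Neely, 2010);
- branching on the guessed gain of an optimal element (Huang et al., 2020);
- growing two disjoint solutions for non-monotone objectives (Han et al., 2020);
- guessing the optimal value on the fly (Badanidiyuru et al., 2014).

What we add is a price that tracks the optimum's spending along the stream, and a rollback argument that follows this spending with boundedly many branches. The second part of our hard instance is a variant of the coverage functions of Feldman et al. (2023). Blocks of nearly equal weight also appear in a lower bound of Hajiaghayi et al. (2026) for non-monotone objectives under one knapsack.

## 3. Preliminaries

**Notations.** We identify a $k$-set with its set of pairs $(e,i)$, and $\mathrm{supp}(\mathbf x)$ is the set of elements that it uses. Costs and budgets are at least $1$, so a feasible solution has at most $B$ pairs. Pairs with $c_i(e)>B_i$ are ignored throughout. The optimal value is $\mathsf{opt}$. We write $z^+=\max\{z,0\}$, and $\log B$ stands for $\log_2(2B)$.

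**The objective function.** We have a value oracle for $f$, and $f(\emptyset)=0$. Let $\Delta_{e,i}f(\mathbf x)=f(\mathbf x\cup\{(e,i)\})-f(\mathbf x)$ and $\Delta_{e,0}f(\mathbf x)=0$. The function is *monotone* if all these gains are nonnegative. By Ward and Živný (2016), $k$-submodularity is equivalent to the conjunction of
$$\Delta_{e,i}f(\mathbf x)\ge\Delta_{e,i}f(\mathbf y)\qquad(\mathbf x\subseteq\mathbf y,\ e\notin\mathrm{supp}(\mathbf y)),\tag{2}$$
$$\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge0\qquad(i\ne j\in[k],\ e\notin\mathrm{supp}(\mathbf x)).\tag{3}$$

By (2), $f$ is subadditive on disjoint supports. Order the pairs of $\mathbf x$ arbitrarily, and let the *weight* $\pi$ of a pair be its gain over its predecessors. Then (2) also gives
$$\pi(\mathbf x)=f(\mathbf x),\qquad f(\mathbf y)\ge\pi(\mathbf y)\quad\text{for all }\mathbf y\subseteq\mathbf x.\tag{4}$$

**Streaming algorithm.** Elements arrive in adversarial order, together with their costs. Space counts stored elements and numbers. Queries involve only stored elements and the current one.

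**Lemma 1.** *Suppose that items have nonnegative weights and positive costs, each cost is at most $d$, and the total cost is at most $C$. If $d\le C'\le C$, some subset of cost at most $C'$ has at least a $(C'-d)/C$ fraction of the weight.*

*Proof.* If everything fits, keep everything. Otherwise take items in nonincreasing order of weight per cost until the next one does not fit. This prefix costs more than $C'-d$, and its weight per cost is at least the overall average. ∎

## 4. Proposed Algorithms

Put $h=1$ if $f$ is monotone and $h=2$ otherwise. For $\epsilon\in(0,1)$, let
$$\eta=\frac1{\lceil11/\epsilon\rceil},\qquad\delta=\frac{\eta^3}{12k},\qquad L=\frac1{\eta\delta},\qquad N=4kL,\qquad\gamma=\frac\eta{2N}.$$
The algorithm has two modes, which differ in a grid step $\lambda_i$ and a spending limit $\bar B_i$.

- **Exact mode**, for integer costs and budgets: $\lambda_i=1$ and $\bar B_i=B_i$.
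- **Relaxed mode**, for real costs and budgets: $\lambda_i=\eta B_i/(L+1)$ and $\bar B_i=(1+\eta)B_i$.

Let $\Lambda_i$ be the set of multiples of $\lambda_i$ in $[0,\bar B_i]$. Let $\lceil x\rceil_i$ be $x$ rounded up to a multiple of $\lambda_i$.

### 4.1. Streaming algorithm with a known bound on opt (TreeOpt)

TreeOpt receives a number $v>0$, meant to satisfy $v\ge\mathsf{opt}$, and sets $P=v/\eta^2$.

The idea is to charge a price at position $i$ only when we have spent about as much there as the optimum has so far, or more. The price then rises steeply with the excess. The optimum's rounded spending changes a bounded number of times, but we do not know when. We therefore try every change, and only at a few checkpoints. Moving a change back to the previous checkpoint turns out to cost very little.

A *state* is a tuple $\sigma=(\mathbf s^1,\dots,\mathbf s^h)$ of $k$-sets with no pair in common. Its value is $g(\sigma)=\sum_af(\mathbf s^a)$. An *option* for a new element $e$ is a tuple $(i_1,\dots,i_h)\in\{0,\dots,k\}^h$ whose nonzero entries are distinct. Applying it adds $(e,i_a)$ to $\mathbf s^a$ whenever $i_a\ne0$. A pair $(e,i)$ *fits* $\mathbf s^a$ if $c_i(\mathbf s^a)+c_i(e)\le\bar B_i$.

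A *checkpoint* records a state, a capacity vector $D$, loads $u_i^a$, and a depth. A pair $(e,i)$ is *small* if $c_i(e)\le\delta D_i$. Its *relative cost* is then $\hat c_i(e)=c_i(e)/D_i\le\delta$.

Every checkpoint of depth less than $N$ launches the following nodes:

- a *price node* for every target $y\in\{0,\delta,2\delta,\dots,1\}^k$;
- a *slot node* for every $(a,i,b,w)$ with $a\in[h]$, $i\in[k]$, $b\in\Lambda_i$ and $w\in\{0,\gamma v,2\gamma v,\dots,v\}$.

Each node works on its own copy of the checkpoint's data and starts with the next element. The checkpoints it creates have depth one more than the checkpoint that launched it.

**Algorithm 1 (TreeOpt).**

1. For every $D\in\Lambda_1\times\dots\times\Lambda_k$, create a checkpoint of depth $0$ with the empty state and zero loads.
2. When $e$ arrives, every running node acts as follows.
   - **Price node with target $y$.** Set $p_i^a=P\,(u_i^a+\delta-y_i)^+$. Consider the options in which every pair $(e,i_a)$ with $i_a\neq0$ is small and fits $\mathbf s^a$. Apply one that maximizes
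   $$\sum_{a:\,i_a\ne0}\big(\Delta_{e,i_a}f(\mathbf s^a)-p^a_{i_a}\hat c_{i_a}(e)\big),$$
   and add $\hat c_{i_a}(e)$ to $u^a_{i_a}$ for each $i_a\neq0$. If the option is nonzero and $h=2$, create a checkpoint. If $h=1$, create one when $g$ has grown by at least $\gamma v$ since the node's last checkpoint (or its launch).
   - **Slot node $(a,i,b,w)$.** If $c_i(e)\le b$, the pair $(e,i)$ fits $\mathbf s^a$, and $\Delta_{e,i}f(\mathbf s^a)\ge w$, then add $(e,i)$ to $\mathbf s^a$, create a checkpoint, and end this node.
3. If some state ever has $g\ge v$, halt and return its best member. Otherwise, at the end of the stream, return the best member of any checkpoint.

Every solution respects the limits $\bar B_i$. In a price node, each summand of the chosen option is nonnegative, since any entry can be replaced by $0$. Hence every added pair has a nonnegative gain.

We first simplify the solution that we compare with.

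**Lemma 2.** *Every feasible $\mathbf o$ contains a $k$-set $\mathbf o^*$ with $f(\mathbf o^*)\ge(1-5\eta)f(\mathbf o)$ whose pairs can be classified as heavy or light so that the following holds at each position $i$.*

- *There are at most $L$ heavy pairs.*
- *Let $\rho_i$ be $B_i$ minus the cost of the heavy pairs. Each light pair costs at most $\delta\rho_i$, and together they cost at most $(1-3\eta)\rho_i$.*

*Proof.* Use the weights in (4) and delete the pairs of negative weight. If position $i$ has at most $L$ pairs left, call them all heavy.

Otherwise sort its pairs by nonincreasing cost and cut the first $L$ into $1/\eta$ blocks of $1/\delta$ pairs. Delete the block of least weight, losing at most an $\eta$ fraction of the weight. Call the pairs before it heavy and those after it light. The deleted block and the light pairs together cost at most $\rho_i$. No light pair costs more than a pair of the block, so each costs at most $\delta\rho_i$.

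Lemma 1 reduces the light cost to at most $(1-3\eta)\rho_i$ and keeps a fraction $1-3\eta-\delta\ge1-4\eta$ of the light weight. Now apply (4). ∎

For a state $\sigma$ and a $k$-set $R$ with disjoint supports, define
$$H(\sigma,R)=\min_\zeta\sum_{a=1}^hf(\mathbf s^a\cup R\cup\mathbf z^a).$$
The minimum is over all states $\zeta=(\mathbf z^1,\dots,\mathbf z^h)$ that use no element of $\sigma$ or $R$. If $f$ is monotone, then $H(\sigma,R)=f(\mathbf s^1\cup R)$.

**Lemma 3.** *Let $\sigma'$ arise from $\sigma$ by applying an option $(i_1,\dots,i_h)$, possibly zero, to $e\notin\mathrm{supp}(\sigma)$.*

- *(a) $H(\emptyset,R)\ge f(R)$ and $H(\sigma,\emptyset)\le g(\sigma)$.*
- *(b) If $e\notin\mathrm{supp}(R)$, then $H(\sigma',R)\ge H(\sigma,R)$.*
- *(c) If $(e,j)\in R$ and $R'=R\setminus\{(e,j)\}$, then*
$$H(\sigma',R')\ge H(\sigma,R)-h\sum_{a:\,i_a\ne j}\big(\Delta_{e,j}f(\mathbf s^a)\big)^+.$$

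*Proof.* (a) The first claim is immediate for $h=1$. For $h=2$, we have $(R\cup\mathbf z^1)\sqcap(R\cup\mathbf z^2)=R$, so it follows from (1) and $f\ge0$. For the second claim take $\zeta$ empty.

(b) Every sum in the minimum for $\sigma'$ also occurs in the minimum for $\sigma$.

(c) Let $\zeta$ attain $H(\sigma',R')$. Let $\mathbf y^a$ be the $k$-set in the $a$th summand with $e$ removed, and let $l_a\in\{0,\dots,k\}$ be the position that $e$ had there. If $i_a=j$, then $l_a=j$. With $e$ removed, $\zeta$ is admissible for $H(\sigma,R)$. Therefore
$$H(\sigma,R)-H(\sigma',R')\le\sum_a\big(\Delta_{e,j}f(\mathbf y^a)-\Delta_{e,l_a}f(\mathbf y^a)\big).$$
A summand vanishes if $l_a=j$. It is at most $\Delta_{e,j}f(\mathbf y^a)$ if $l_a=0$ or $f$ is monotone. Otherwise it is at most $2\Delta_{e,j}f(\mathbf y^a)$ by (3). Since $\mathbf s^a\subseteq\mathbf y^a$, inequality (2) completes the proof. ∎

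We now follow one path through the tree. Until Theorem 1, assume that $v\ge\mathsf{opt}$ and that no state reaches $g\ge v$. Fix $\mathbf o^*$ from Lemma 2.

Start at the depth-$0$ checkpoint with $D_i=\lceil\rho_i\rceil_i$. Every light pair is then small. In both modes,
$$D_i+\sum_{(e,i)\text{ heavy}}\lceil c_i(e)\rceil_i\le\bar B_i,\tag{5}$$
because at most $L+1$ numbers with sum $B_i$ are rounded, and rounding changes nothing in exact mode.

We handle the pairs of $\mathbf o^*$ in order of arrival, using the following notation.

- $R$ is the set of unhandled pairs. All of them will arrive after the current checkpoint was created.
- $U_i$ is the total relative cost of the handled light pairs at position $i$. Thus $U_i\le1-3\eta$.
- The *target* of a light pair is the vector $y_i=\delta\lfloor U_i/\delta\rfloor$, computed just before that pair is handled.
- A *light phase* is a maximal run of consecutive pairs of $\mathbf o^*$ that are light and have the same target.
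- With $\psi(z)=\frac P2(z^+)^2$, the potential is
$$\Phi=H(\sigma,R)+h\Big(g(\sigma)-\sum_{a,i}\psi(u_i^a-U_i)\Big).$$

The path uses one price node per light phase, with the target of that phase. For each heavy pair $(e,j)$ and each $a$, it uses at most one slot node, which has position $j$ and $b=\lceil c_j(e)\rceil_j$.

The target changes at most $k/\delta$ times, so there are at most $1+kL+k/\delta$ light phases. The path thus uses at most $1+kL+k/\delta+2kL\le N$ nodes, and every node that we need is launched.

**Lemma 4.** *In every state on the path, every small pair fits every $\mathbf s^a$. In a slot node $(a,j,b,w)$ on the path, every pair $(x,j)$ with $c_j(x)\le b$ fits $\mathbf s^a$.*

*Proof.* We claim that $u_i^a\le1-\delta$. Suppose not. The pairs that price nodes added while $u_i^a<1-2\eta$ have total relative cost below $1-2\eta+\delta$. So those added later have total relative cost above $2\eta-2\delta\ge\eta$.

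All targets on the path have $y_i\le1-3\eta$, so the later pairs faced a price of at least $P\eta$. Their gains sum to at least $P\eta^2=v$. All other gains are nonnegative, so $g\ge v$, a contradiction.

Price nodes have therefore spent at most $(1-\delta)D_i$ at position $i$ of $\mathbf s^a$, and each slot node has spent at most its $b$. Both statements now follow from (5). ∎

**Lemma 5.** *Suppose that $R$ begins with a light phase $Q$. Using one price node, we can handle $Q$ and reach a checkpoint created no later than the last arrival in $Q$. In doing so, $\Phi$ drops by at most*
$$2\gamma v+12P\delta\sum_{(e,j)\in Q}\hat c_j(e).$$

*Proof.* Let $y$ be the target of $Q$. Follow the price node with this target until it has processed the last element of $Q$, handling each pair of $Q$ when its element arrives. No other element of $R$ arrives in this period. Before each step, $y_i\le U_i<y_i+\delta$ for all $i$.

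Consider one element $e$. Let $(i_a)$ be the chosen option. Let $\alpha_a\ge0$ be its summands, with $\alpha_a=0$ if $i_a=0$, and put $\alpha=\sum_a\alpha_a$. If $(e,j)\in Q$, we claim that
$$\sum_{a:\,i_a\ne j}\big(\Delta_{e,j}f(\mathbf s^a)\big)^+\le\alpha+\sum_ap_j^a\,\hat c_j(e).\tag{6}$$
By Lemma 4, $(e,j)$ fits every $\mathbf s^a$. There are two cases.

- If $j$ does not occur in the option, any one entry can be changed to $j$. Hence $\Delta_{e,j}f(\mathbf s^a)\le\alpha_a+p_j^a\hat c_j(e)$ for each $a$. The right-hand sides are nonnegative, and summing gives (6).
- If $j$ occurs, the left side of (6) has at most one term $a$. Comparing with the option that has $j$ in entry $a$ and $0$ elsewhere gives (6).

Let $d_i^a\in[-\delta,\delta]$ be the change of $u_i^a-U_i$ in this step. The value $g$ grows by $\alpha+\sum_{a:\,i_a\neq0}p^a_{i_a}\hat c_{i_a}(e)$. Use Lemma 3(b) if $e\notin\mathrm{supp}(Q)$, and Lemma 3(c) with (6) otherwise. In both cases, $H+hg$ changes by at least $h\sum_{a,i}p_i^ad_i^a$.

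For the penalty, fix $(a,i)$. Write $z=u_i^a-U_i$ for the value before the step, and $d=d_i^a$. Then
$$u_i^a-y_i-2\delta\le z+d\le u_i^a-y_i+\delta,$$
so $p_i^a-3P\delta\le\psi'(z+d)\le p_i^a$. By convexity,
$$\psi(z+d)-\psi(z)\le\psi'(z+d)\,d\le p_i^ad+3P\delta\,(-d)^+.$$
Now $\sum_{a,i}(-d_i^a)^+$ is at most $h\hat c_j(e)$ if $(e,j)\in Q$, and it is $0$ if $e\notin\mathrm{supp}(Q)$. So $\Phi$ drops by at most $3h^2P\delta\,\hat c_j(e)\le12P\delta\,\hat c_j(e)$ in the first case, and does not drop in the second.

Finally, roll back to the last checkpoint that this node has created so far, or to the one that launched it if there is none. Keep $R$ and $U$ as they are.

- If $h=2$, the state and loads do not change.
- If $h=1$, the solution shrinks from $\mathbf s$ to some $\mathbf s'\subseteq\mathbf s$ with $f(\mathbf s)-f(\mathbf s')<\gamma v$. By (2), $f(\mathbf s\cup R)-f(\mathbf s'\cup R)\le f(\mathbf s)-f(\mathbf s')$. The loads, and hence the penalty, can only decrease. So $\Phi$ drops by at most $2\gamma v$. ∎

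The nodes launched from this checkpoint may read elements of $Q$ again. This is harmless, because these elements are no longer in $R$, so Lemma 3(b) applies to them.

**Lemma 6.** *Suppose that $R$ begins with a heavy pair $(e,j)$. Using at most one slot node for each $a$, we can handle this pair and reach a checkpoint created no later than the arrival of $e$. In doing so, $\Phi$ drops by at most $2\gamma v$ per node used.*

*Proof.* Put $w_a=(\Delta_{e,j}f(\mathbf s^a))^+\le\mathsf{opt}\le v$. Go through the indices $a$ with $w_a>0$ in nonincreasing order of $w_a$. *Serve* index $a$ by following the slot node
$$\big(a,\ j,\ \lceil c_j(e)\rceil_j,\ \gamma v\lfloor w_a/(\gamma v)\rfloor\big)$$
to its checkpoint. Stop as soon as a node picks $e$ itself.

By Lemma 4, $e$ passes the test of each such node. So the node picks an element no later than $e$, and gains at least $w_a-\gamma v$. A picked element other than $e$ arrives before all of $R$, so Lemma 3(b) applies to it.

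Now apply Lemma 3(c) to $e$, with the option that picked it, or with the zero option if it was not picked. By (2), $H$ drops by at most $h\sum w_a$, where the sum is over the indices that did not receive $e$.

If all indices with $w_a>0$ were served, this is at most $h\sum_{a\text{ served}}w_a$. Otherwise $h=2$ and $e$ went to the index with the larger $w_a$, so the same bound holds. Meanwhile $hg$ grows by at least $h\sum_{a\text{ served}}(w_a-\gamma v)$, and the penalty does not change. ∎

**Theorem 1.** *Let $v\ge\mathsf{opt}$, and let $\mathbf o$ be a feasible solution whose elements all occur in the stream read by Algorithm 1. The output $\mathbf s$ satisfies $c_i(\mathbf s)\le\bar B_i$ for all $i$, and*
$$f(\mathbf s)\ge\frac{(1-5\eta)f(\mathbf o)-2\eta v}{h(h+1)}.$$
*For every $v>0$, the algorithm uses $O(ZB)$ space and $O(Zk)$ queries per element, where*

- *$Z=2^{\mathrm{poly}(k/\epsilon)}$ if $f$ is monotone and the mode is relaxed;*
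- *$Z=2^{\mathrm{poly}(k/\epsilon)}B^{O(k^2/\epsilon^4)}$ otherwise.*

*Proof.* If some state reaches $g\ge v$, the output has value at least $v/h$, which suffices.

Otherwise follow the path. Initially $\Phi\ge f(\mathbf o^*)$ by Lemma 3(a). The light pairs have total relative cost at most $k$. By Lemmas 5 and 6, $\Phi$ drops in total by at most
$$2N\gamma v+12kP\delta=2\eta v.$$
At the last checkpoint $R$ is empty, so $\Phi\le(h+1)g(\sigma)$ by Lemma 3(a). The best member of $\sigma$ has value at least $g(\sigma)/h$. Lemma 2 now gives the bound.

For the resources, let $\Lambda=\max_i|\Lambda_i|$. This is at most $B+1$ in exact mode and $O(L/\eta)$ in relaxed mode. A checkpoint launches at most
$$I=(1+1/\delta)^k+hk\Lambda(1+1/\gamma)$$
nodes. A node creates at most $C$ checkpoints, where $C=1/\gamma$ if $h=1$. If $h=2$, we may take $C=4B$, since each checkpoint adds a pair.

So there are $O(\Lambda^k(2IC)^N)$ nodes and checkpoints, with $N=O(k^2/\epsilon^4)$. Each stores $O(B)$ pairs and numbers, and each node makes at most $hk$ queries per element. ∎

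### 4.2. Tree: the main streaming algorithm

We now remove the need to know $v$.

**Algorithm 2 (Tree).** Start with $M=0$. When $e$ arrives:

1. Update $M$ to the largest value $f(\{(x,i)\})$ of a pair seen so far, including the pairs of $e$.
2. Let $\mathcal G=\{2^j:j\in\mathbb Z,\ M\le2^j\le BM/\eta\}$. Start a copy of Algorithm 1 for each new $v\in\mathcal G$, and delete the copies with $v\notin\mathcal G$.
3. Pass $e$ to every copy that has not halted.

At the end, return the best output of the remaining copies, or the empty solution if there are none.

**Theorem 2.** *Algorithm 2 is deterministic and makes one pass. Its output $\mathbf s$ satisfies*

- *$f(\mathbf s)\ge\frac{1-\epsilon}2\mathsf{opt}$ if $f$ is monotone;*
- *$f(\mathbf s)\ge\frac{1-\epsilon}6\mathsf{opt}$ if $f$ is non-monotone.*

*In exact mode (integer costs and budgets), $\mathbf s$ is feasible. In relaxed mode (real costs and budgets), $c_i(\mathbf s)\le(1+\epsilon)B_i$ for all $i$. With $Z$ as in Theorem 1, the algorithm uses $O(ZB\log(B/\eta))$ space and $O(Znk\log(B/\eta))$ queries.*

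*Proof.* At all times $|\mathcal G|\le1+\log_2(B/\eta)$, which gives the resource bounds.

Assume $\mathsf{opt}>0$, and let $v$ be the power of two with $\mathsf{opt}\le v<2\,\mathsf{opt}$. We always have $M\le\mathsf{opt}$, and subadditivity gives $\mathsf{opt}\le BM$ at the end. So the copy for $v$ is started and is never deleted.

Every pair that arrives before this copy starts has value less than $\eta v/B$. Remove these pairs from an optimal solution. By subadditivity, the remainder $\mathbf o$ has $f(\mathbf o)\ge\mathsf{opt}-\eta v\ge(1-2\eta)\mathsf{opt}$. Theorem 1 gives
$$h(h+1)f(\mathbf s)\ge\big((1-5\eta)(1-2\eta)-4\eta\big)\mathsf{opt}\ge(1-11\eta)\mathsf{opt}\ge(1-\epsilon)\mathsf{opt}.\qquad∎$$

**Corollary 1.** *Fix $k$ and $\epsilon$. A feasible solution with the following ratio can be found deterministically in one pass.*

- *(a) The ratio is $\frac{1-\epsilon}2$ if $f$ is monotone and each position $i$ has either unit costs and an integer budget, or all costs at most $\epsilon B_i/3$.*
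- *(b) For arbitrary real costs, the ratio is $\frac{1-\epsilon}4$ if $f$ is monotone and $\frac{1-\epsilon}{12}$ otherwise.*

*For monotone $f$, both parts use $O(B\log B)$ space and $O(n\log B)$ queries. For non-monotone $f$, the space and the queries per element are polynomial in $B$.*

*Proof.* Run the relaxed mode with $\epsilon'=\epsilon/3$, obtaining $\mathbf s$.

(a) A position with unit costs and $B_i<1/\epsilon'$ is already feasible, since $(1+\epsilon')B_i<B_i+1$. At every other position, all costs are at most $\epsilon'B_i$. Lemma 1, with the weights in (4), restores feasibility there and keeps a fraction $\frac{1-\epsilon'}{1+\epsilon'}\ge1-2\epsilon'$ of the weight. The ratio is at least $(1-\epsilon')(1-2\epsilon')/2\ge(1-\epsilon)/2$.

(b) Each $S_i$ splits into two feasible parts. If some element costs at least $\epsilon'B_i$, separate it from the rest. Otherwise take a maximal feasible subset; the rest costs at most $2\epsilon'B_i\le B_i$. Thus $\mathbf s$ is the union of two feasible solutions. By subadditivity, one of them has value at least $f(\mathbf s)/2$. ∎

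## 5. Lower Bounds

Both bounds use the following embedding. Let $F$ be a monotone submodular set function with $F(\emptyset)=0$, and give each element a *home* position. Let $f(\mathbf x)$ be the value of $F$ on the elements that $\mathbf x$ places at home. Then $f$ is monotone and satisfies (2) and (3), so it is $k$-submodular.

### 5.1. The constant 1/2 is optimal

Feldman et al. (2023, Theorems 1.3 and 1.4 of the arXiv version) prove the following. For each $\epsilon>0$ and each sufficiently large $r$, a one-pass $(1/2+\epsilon)$-approximation for monotone submodular maximization with at most $r$ elements needs $\Omega(\epsilon n/r^3)$ memory, even with randomization. Give every element home position $1$ and unit cost, and set $B_1=r$ and the other budgets to $1$. This yields the following.

**Proposition 1.** *For every $k$ and $\epsilon>0$, no one-pass algorithm with $B^{O(1)}\mathrm{polylog}(n)$ bits of memory has ratio $1/2+\epsilon$ for monotone kSMIK, even with unit costs.*

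### 5.2. Real costs with strict budgets

We use a stored-element model, as in Huang et al. (2020). An algorithm *stores $\mu$ elements* if it retains at most $\mu$ elements after processing each arrival. It may query only retained elements and the current one, and it outputs retained elements. Its other memory and its running time are unrestricted.

The instance offers similar elements at slowly falling costs. Only later does it reveal which cost is affordable. Elements cheaper than that cost turn out to be slightly worse, but no earlier query shows this.

**The stream.** Let $K=16000\le k$, $m=K/2$, $\theta=1/40$ and $q=\theta/m$. Let $T$ be a positive integer, and choose $t^*\in[T]$ uniformly at random. All budgets are $6T+1$.

- Part one consists of blocks $t=1,\dots,T$. Block $t$ consists of groups $(t,1),\dots,(t,m)$. Group $(t,j)$ has $T$ elements with home $j$ and cost $3T+1-t$.
- Part two consists of groups $j=1,\dots,K$. Group $j$ has $T$ elements with home $j$ and cost $3T+t^*$.

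In each group of block $t^*$ and each group of part two, one independently and uniformly chosen element is *gold*. The other elements of part one are *early* if their block is at most $t^*$, and *late* otherwise. The other elements of part two are *decoys*.

**The function.** For integers $z\ge0$ and a number $\tau\ge0$, put
$$\varphi(z)=\sum_{r\ge z}\big(q(1-q)^r-\tau\big)^+,\qquad\chi(z)=\sum_{r\ge z}\min\{q(1-q)^r,\tau\}.$$
Both sequences are nonnegative, nonincreasing and convex, and $\varphi(z)+\chi(z)=(1-q)^z$.

We have $(1-q)^{4/q}\ge3^{-4}>\theta/4$. So for $\tau=q\theta/4$, the first $4/q$ terms of $\chi(0)$ equal $\tau$, and $\chi(0)\ge\theta$. By continuity, we can fix $\tau\le q\theta/4$ with $\chi(0)=\theta$.

For a set $S$, let $n_E$, $n_L$ and $n_G$ count its early, late and gold elements from part one. Let $d_j$ count its decoys from group $j$, and let $e_l$ be the gold element of group $l$ of part two. With $0^0=1$, define
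$$Y(S)=\frac1K\sum_{l:\,e_l\notin S}\ \prod_{j\le l}\Big(1-\frac1{K-j+1}\Big)^{d_j},$$
$$F(S)=1-(1-q)^{n_E}\Big[\varphi(n_L)\,Y(S)+\chi(n_L)\Big(1-\frac{n_G}m\Big)\Big].$$

**Lemma 7.** *$F$ is monotone and submodular, $F(\emptyset)=0$, and $\mathsf{opt}=1$.*

*Proof.* Nonnegative, nonincreasing, supermodular set functions are closed under sums. They are also closed under products. Indeed, the decrease of $G_1G_2$ when $e$ is added to $S$ is
$$\big(G_1(S)-G_1(S+e)\big)G_2(S)+G_1(S+e)\big(G_2(S)-G_2(S+e)\big),$$
and all four factors are nonnegative and nonincreasing in $S$.

The function $1-F$ is built by sums and products from nonnegative, nonincreasing, convex functions of counts. So it belongs to this class, and it equals $1$ at $\emptyset$. Placing all gold elements at home is feasible and has value $1$. ∎

**Lemma 8.** *A feasible solution with no gold element and no element of block $t^*$ has value at most $1/2-1/32000$.*

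*Proof.* Let $S$ be the set of elements placed at home. The costs allow two possibilities at each position:

- one decoy and at most one element of part one, which must be late;
- no decoy and at most two elements of part one.

Let $J$ be the set of positions $j\le m$ where $S$ has no decoy, and put $d=|J|$. Delete the at most $2d$ elements at these positions to obtain $S'$. Each has singleton value $q$, so
$$F(S)\le F(S')+2dq=F(S')+\frac d{10K}.$$
The set $S'$ has no early element, at most $m$ late elements, and at most one decoy from each group outside $J$.

With one decoy from every group, the $l$th product in $Y$ equals $(K-l)/K$. For $l\ge m$, omitting the groups in $J$ multiplies it by $\prod_{j\in J}(1+\frac1{K-j})\ge1+d/K$. Since $\sum_{l\ge m}(K-l)\ge K^2/8$, we get
$$Y(S')\ge\frac12-\frac1{2K}+\frac d{8K}.$$
Also $\varphi(m)\ge1-2\theta>4/5$, so $\varphi(m)\frac d{8K}\ge\frac d{10K}$. Therefore
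$$1-F(S)\ge\frac{\varphi(m)}2+\chi(m)-\frac1{2K}=\frac{(1-q)^m+\chi(m)}2-\frac1{2K}.$$

Truncating the binomial expansion gives $(1-q)^m\ge1-\theta+\frac{\theta^2}2-\frac{\theta^2}{2m}-\frac{\theta^3}6$. Moreover, $\chi(m)\ge\theta-m\tau\ge\theta-\theta^2/4$. The sum of these two bounds is at least $1+\theta^2/5$. Hence
$$1-F(S)\ge\frac12+\frac{\theta^2}{10}-\frac1{2K}=\frac12+\frac1{32000}.\qquad∎$$

**Lemma 9.** *For a deterministic one-pass algorithm that stores $\mu$ elements, the output contains a gold element or an element of block $t^*$ with probability at most $2K\mu/T$.*

*Proof.* Define a *blind run* of the algorithm. During part one, answer each query by $1-(1-q)^{|S|}$, where $S$ is the set of queried elements placed at home. Afterwards, answer as if all elements of part two were decoys. Part one of this run is independent of all the random choices. The whole run is independent of the choice of $e_1,\dots,e_K$.

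Call the choices *bad* if one of the following happens in the blind run:

- some gold element is still stored after its group has been processed;
- some element of block $t^*$ is stored at the end of part one.

By the independence above, each of these $m+K+1\le2K$ events has probability at most $\mu/T$.

Suppose the choices are not bad. Then a query of the blind run contains at most one gold element, and only while that element's group is being read. We check that every answer is correct.

In part one, $Y=1$. If $n_G=0$, then $1-F=(1-q)^{n_E+n_L}$. If $n_G=1$, no late element has arrived yet, so
$$1-F=(1-q)^{n_E}(1-\theta/m)=(1-q)^{n_E+1}.$$

In part two, only a set $S$ containing $e_j$, queried while group $j$ is being read, needs checking. The products in $Y$ with $l\ge j$ then have a common value $\Pi$, and they contribute $(K-j)\Pi$ to the sum. Counting $e_j$ as a decoy gives $(K-j+1)\Pi\,(1-\frac1{K-j+1})$, which is the same.

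By induction, the true run equals the blind run. Its output therefore contains none of the elements in question. ∎

**Theorem 3.** *Let $k\ge16000$. Consider a one-pass algorithm for monotone kSMIK in the stored-element model, possibly randomized, that always returns a feasible solution and has expected ratio at least $1/2-10^{-5}$.*

- *It stores $\Omega(\max_iB_i)$ elements on some instances with integer costs in which feasible solutions have at most $2k$ elements.*
- *It stores $\Omega(\sqrt n)$ elements on some instances with real costs in $[1,2]$ and budgets at most $3$.*

*In both cases the costs do not depend on the position.*

*Proof.* Fix the algorithm's random bits. By Lemmas 7–9, its expected value on the random instance is at most
$$\frac12-\frac1{32000}+\frac{2K\mu}T,$$
while $\mathsf{opt}=1$. Averaging over the bits, a ratio of $1/2-10^{-5}$ forces $\mu=\Omega(T)$.

The budgets are $6T+1$ and the costs lie in $[2T+1,4T]$, which gives the first claim. Since $n=mT^2+KT$, dividing all costs and budgets by $2T+1$ gives the second. ∎

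## 6. Conclusion

For fixed $k$ and integer costs and budgets, the one-pass threshold of monotone kSMIK with space polynomial in $B$ is $1/2$. The same constant is reached in near-linear space for unit or small costs, or with slightly relaxed budgets. For large fixed $k$, it cannot be reached with real costs, strict budgets and $o(\sqrt n)$ stored elements.

Three questions remain open:

- For real costs and strict budgets, our monotone bounds leave a gap between $1/4$ and $1/2-10^{-5}$.
- We do not claim that the non-monotone ratio $1/6$ is optimal.
- We do not know whether ratio $1/2-\epsilon$ is possible with space polynomial in both $k$ and $B$.
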